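# On the Equivalence of Min-Max Optimization and Value Estimation Over Large Data Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the worst-case expectation of $N$ bounded, convex, Lipschitz losses on a bounded Euclidean domain, over an arbitrary known set of distributions on the data. We show that its first-order query complexity is governed by a scalar problem: estimating the worst-case expectation of one fixed loss vector. If a subsample of size $M$, drawn without looking at the losses, estimates this value within a small constant times $\epsilon$, then $\tilde O(M\epsilon^{-4})$ queries give an $\epsilon$-optimal solution in every dimension. If the estimator chooses its $M$ data points adaptively, then $\tilde O(M\epsilon^{-6})$ queries suffice, provided its error is at most about $\epsilon^2$. This square is necessary: with error $\epsilon^{2-\gamma}$, estimation can cost $\mathrm{polylog}(N)$ while optimization costs $\Omega(\sqrt N)$. In particular, optimization has a cost independent of $N$ at every accuracy if and only if estimation does.

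## 1. INTRODUCTION

Let $\xi_1,\ldots,\xi_N$ be a data set with losses $l_n(\theta):=l(\theta,\xi_n)$. Let $\mathcal P$ be a known, nonempty, compact convex set of pmfs $P=(p_n)$ on the data, for instance a ball $\{P\mid D(P,P_b)\le\rho\}$ around a base distribution $P_b$. The min-max problem is

$$\min_{\theta\in\Theta}R(\theta),\qquad R(\theta):=F\big(l_1(\theta),\ldots,l_N(\theta)\big),\qquad F(z):=\max_{P\in\mathcal P}P\cdot z. \tag{1}$$

Throughout, $\Theta\subset\mathbb R^d$ is compact and convex with Euclidean diameter at most 1, and each $l_n:\Theta\to[0,1]$ is convex and 1-Lipschitz. A *query* $(n,\theta)$ returns $l_n(\theta)$ and a fixed subgradient $\nabla l_n(\theta)$ of norm at most 1. We write $\theta^*$ for a minimizer of $R$.

Ghosh, Squillante and Wollega [9] pose (1) for a general distance $D$ and then specialize to $\phi$-divergences. They solve the inner maximization on random subsamples that grow to size $N$, and their analysis passes from the error in the subsampled value to the error in its gradient. Levy et al. [11] obtain query bounds independent of $N$ and $d$ for CVaR and $\chi^2$ balls. Duchi and Namkoong [8] give minimax rates for both estimation and optimization over Cressie–Read balls, and Li [12] relates the sample complexity of estimation to the growth of $\phi$. At the other extreme, the full simplex requires $\Omega(N\epsilon^{-2/3}+\epsilon^{-2})$ queries [6]. Carmon and Hausler [4] attain that rate, up to logarithms, for $\phi$-divergence balls and group-structured sets.

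These results concern particular families of sets. We ask for which $\mathcal P$ the problem (1) can be solved without reading most of the data. The answer involves two quantities.

- $\mathrm{Opt}(\epsilon)$ is the least $T\ge1$ such that, for every $d$ and $\Theta$, a randomized algorithm with at most $T$ queries returns $\hat\theta\in\Theta$ with $\mathbb E R(\hat\theta)-R(\theta^*)\le\epsilon$ for all admissible losses.
- $\mathrm{Est}(\delta)$ is the least $M\ge1$ such that a randomized algorithm reading at most $M$ entries of any $z\in[0,1]^N$ returns $Y$ with $\mathbb E(Y-F(z))^2\le\delta^2$. We call $\delta$ the *error* of this estimator.

An algorithm is *oblivious* if its sequence of data indices depends only on its random seed, as in the subsampling scheme of [9]. Its points $\theta$ may still be chosen adaptively. We write $\mathrm{Opt}^\circ$ and $\mathrm{Est}^\circ$ for the two complexities restricted to oblivious algorithms.

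Bisection turns an optimizer into an estimator (Proposition 5). Our main result, Theorem 4, is the reverse reduction, for every $\mathcal P$ and with no dependence on $d$ or further dependence on $N$. The estimator need not be convex or continuous, and it need not identify a worst-case distribution.

For oblivious estimators the reduction loses only a constant factor in accuracy. For adaptive estimators it costs a factor $\exp(\tilde O(\delta^2/\epsilon^4))$, apart from polynomial factors in $1/\epsilon$ and $\log M$. Theorem 7 shows that this exponent is correct up to a logarithm.

The classical equivalence of evaluation and optimization [10] does not give such a result, because it loses powers of $d$. With only approximate values of a convex function, even the admissible error must shrink with $d$ if polynomially many evaluations are to suffice [16, 17].

## 2. ALGORITHM AND ANALYSIS

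Fix an estimator with error $\delta$ that makes $M$ reads. We may assume that it makes exactly $M$ reads, possibly with repetitions, and that its output lies in $[0,1]$. The letters $c,C$ and the notation $O(\cdot)$ refer to universal constants. Fix $\eta\in(0,1/6]$ with $\delta\le\eta/4$, and set

$$\Lambda:=\log(2M/\eta),\qquad \sigma:=\eta/\sqrt\Lambda .$$

The outer minimization uses projected subgradient steps $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta g_t)$ for $T=\lceil\eta^{-2}\rceil$ iterations and returns the average iterate. If $\|g_t\|\le1$, the usual telescoping argument gives $T^{-1}\sum_t\langle g_t,\theta_t-\theta^*\rangle\le\eta$. The expected optimality gap is therefore $O(\eta)$ once we can produce, at any given $\theta$, a random vector $g$ with

$$\|g\|\le1,\qquad \mathbb E\langle g,\theta^*-\theta\rangle\le R(\theta^*)-R(\theta)+O(\eta). \tag{2}$$

We first extract a sampling distribution from the estimator, as in the theory of randomized certificates [1]. Run the estimator on $z=0$, choose one of its $M$ reads uniformly, and let $\mu$ be the law of that index. Sampling from $\mu$ requires no queries. Define the compact convex set

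$$\mathcal Q:=\{w\mid 0\le w\le2M\mu,\ \text{and } w\le P,\ \|P-w\|_1\le3\delta\text{ for some }P\in\mathcal P\},$$

and let $H(z):=\max_{w\in\mathcal Q}w\cdot z$.

**PROPOSITION 1.** *The set $\mathcal Q$ is nonempty, and $|F(z)-H(z)|\le3\delta\|z\|_\infty$ for all $z\in\mathbb R^N$. Moreover, for all $w\in\mathcal Q$, $b\in\mathbb R^N$ and $s\ge0$,*

$$\sum_nw_n|b_n|\le s+2M\sum_n\mu_n(|b_n|-s)_+. \tag{3}$$

*Proof.* Fix $P\in\mathcal P$ and let $B=\{n\mid p_n>2M\mu_n\}$, so that $\mu(B)\le1/(2M)$. Run the estimator on $0$ and on $\mathbf 1_B$ with the same seed. With probability at least $1-M\mu(B)\ge1/2$, the first run never reads $B$. The two outputs then coincide, so their squared errors sum to at least $F(\mathbf 1_B)^2/2$. Hence $F(\mathbf 1_B)^2/4\le2\delta^2$, and

$$P(B)\le F(\mathbf 1_B)\le3\delta .$$

Setting the entries of $P$ on $B$ to zero thus gives a member of $\mathcal Q$. Each of $\mathcal P,\mathcal Q$ therefore lies within $\ell_1$-distance $3\delta$ of the other, which proves the first claim. Inequality (3) follows from $\sum_nw_n\le1$ and $w\le2M\mu$. ∎

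Now fix $\theta$. Let $z_n=l_n(\theta)$, let $A$ have rows $a_n=\nabla l_n(\theta)$, and put $u^*=\theta^*-\theta$. With $\zeta\sim\mathcal N(0,I_d)$, define

$$f_0(v):=H(z+Av),\qquad f_\sigma(v):=\mathbb Ef_0(v+\sigma\zeta).$$

We apply Gaussian smoothing [13] to the *linearized* losses. Its error is then an expected maximum of Gaussians, as in [2], and does not involve $d$.

A *probe* at $v\in\mathbb R^d$ runs the estimator on the vector $z+Av$ with entries clipped to $[-1,2]$. We map this interval affinely to $[0,1]$ and map the output back to obtain $Y(v)\in[-1,2]$. Each entry read costs one query at $\theta$, so a probe costs $M$ queries.

**PROPOSITION 2.** *(a) Each $f\in\{f_0,f_\sigma\}$ is convex and has a subgradient $A^\top w$ at $0$ with $w\in\mathcal Q$. It satisfies*

$$|f(u)-f(u')|\le\max_{w\in\mathcal Q}|w\cdot A(u-u')|\le\|u-u'\|,$$

$$f(u^*)-f(0)\le R(\theta^*)-R(\theta)+3\eta. \tag{4}$$

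*(b) The root mean square of $Y(v)-f_0(v)$ is at most $9\delta+e(v)$, where $e(v):=2M\sum_n\mu_n(|\langle a_n,v\rangle|-1)_+$. If $\|v\|\le1/2$, then $e(v)=0$ and $(\mathbb E\,e(v+\sigma\zeta)^4)^{1/4}\le2\sigma\eta$.*

*Proof.* The function $f_0$ is a maximum of affine functions with slopes $A^\top w$, $w\in\mathcal Q$, and $f_\sigma$ is an average of its translates. This gives all of (a) except (4).

Convexity of the losses gives $z_n+\langle a_n,u^*\rangle\le l_n(\theta^*)$. Since the losses are nonnegative and each $w\in\mathcal Q$ lies between $0$ and some $P\in\mathcal P$, we get $f_0(u^*)\le R(\theta^*)$. Proposition 1 gives $f_0(0)\ge R(\theta)-3\delta$.

For a standard normal $G$, $s\ge0$ and $j\ge1$, a shift of the Gaussian density gives

$$\mathbb E(|G|-s)_+^j\le e^{-s^2/2}\,\mathbb E|G|^j. \tag{5}$$

Jensen's inequality, (3) with $s=\sqrt{2\Lambda}$, and (5) yield

$$0\le f_\sigma-f_0\le\sigma\big(\sqrt{2\Lambda}+2Me^{-\Lambda}\big)\le2\eta .$$

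This proves (4).

For (b), the rescaled estimator has error $3\delta$. Replacing $F$ by $H$ on the clipped vector costs at most $6\delta$. Removing the clipping costs at most $e(v)$, by (3) with $s=0$. If $\|v\|\le1/2$, Minkowski's inequality and (5) with $s=1/(2\sigma)$ give

$$(\mathbb E\,e(v+\sigma\zeta)^4)^{1/4}\le2M\sigma\,3^{1/4}e^{-\Lambda/(32\eta^2)}\le2\sigma\eta,$$

where we used $\eta\le1/6$. ∎

Next we construct a set of candidate gradients and a finite set of test directions. Let $k=\lceil2M/\eta^2\rceil$. Draw $n_1,\ldots,n_k,n_1',\ldots,n_k'$ independently from $\mu$ and query them at $\theta$. The candidates are

$$\mathcal G:=\Big\{\sum_{j=1}^k\lambda_ja_{n_j}\ \Big|\ 0\le\lambda_j\le\frac{2M}k,\ \sum_j\lambda_j\le1\Big\}.$$

The test set $\mathcal U$ consists of the vectors of norm at most 2 that are sums of at most $\eta^{-2}$ terms of the form $\pm\eta a_{n_j'}$. It contains $0$, and $\log|\mathcal U|=O(\Lambda/\eta^2)$. The following proof uses Maurey's sampling argument [14] and the perceptron covering argument of [18].

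**PROPOSITION 3.** *(a) For each $w\in\mathcal Q$, we have $\mathbb E\,\mathrm{dist}(A^\top w,\mathcal G)\le2\eta$. (b) There is a random $u\in\mathcal U$ such that*

$$\mathbb E\max_{w\in\mathcal Q}|w\cdot A(u-u^*)|\le2\eta,\qquad \mathbb E\max_{g\in\mathcal G}|\langle g,u-u^*\rangle|\le2\eta .$$

*Proof.* (a) Put $\lambda_j=w_{n_j}/(k\mu_{n_j})$, $\tilde g=\sum_j\lambda_ja_{n_j}$ and $s=\sum_j\lambda_j$. Then $\mathbb E\tilde g=A^\top w$ and $\mathbb Es\le1$. Both $\mathbb E\|\tilde g-A^\top w\|^2$ and $\mathrm{Var}(s)$ are at most $2M/k\le\eta^2$. The vector $\tilde g/\max\{1,s\}$ belongs to $\mathcal G$ and is within $(s-1)_+$ of $\tilde g$, which proves (a).

(b) Start from $u_1=0$, and let $b_j=(|\langle a_{n_j'},u_j-u^*\rangle|-\eta)_+$. If $b_j=0$, put $u_{j+1}=u_j$. Otherwise put

$$u_{j+1}=u_j-\eta\,\mathrm{sign}\big(\langle a_{n_j'},u_j-u^*\rangle\big)\,a_{n_j'} .$$

Each such update lowers $\|u_j-u^*\|^2$ by at least $\eta^2+2\eta b_j$. Since $\|u^*\|\le1$, every $u_j$ lies in $\mathcal U$ and $\sum_jb_j\le1/(2\eta)$.

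Choose $u$ uniformly from $u_1,\ldots,u_k$. As $n_j'$ is independent of $u_j$,

$$\mathbb E\sum_n\mu_n(|\langle a_n,u-u^*\rangle|-\eta)_+=\frac1k\,\mathbb E\sum_jb_j\le\frac{\eta}{4M}.$$

The first bound now follows from (3) with $s=\eta$. For the second, every $g\in\mathcal G$ satisfies

$$|\langle g,u-u^*\rangle|\le\eta+\frac{2M}k\sum_j(|\langle a_{n_j},u-u^*\rangle|-\eta)_+,$$

and the indices $n_j$ are independent of $u$. ∎

**THEOREM 4.** *Let $\mathcal P$ be any ambiguity set as in (1), and let $0<\epsilon\le1/2$ and $0<\delta\le c\epsilon$. Suppose that $F$ has an estimator with $M$ reads and error $\delta$.*

*(a) If the estimator is oblivious, then*

$$\mathrm{Opt}^\circ(\epsilon)\le CM\epsilon^{-4}\log(2M/\epsilon).$$

*(b) For every estimator,*

$$\mathrm{Opt}(\epsilon)\le CM\epsilon^{-8}\log^2(2M/\epsilon)\cdot(2M/\epsilon)^{C\delta^2/\epsilon^4}.$$

*(c) If $\delta\le c\epsilon^2/\sqrt{\log(2M/\epsilon)}$, then*

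$$\mathrm{Opt}(\epsilon)\le CM\epsilon^{-6}\log^2(2M/\epsilon).$$

*In case (c), apart from estimator runs, Gaussian sampling and vector arithmetic, each iteration needs only one convex quadratic program in $O(M/\epsilon^2)$ variables and one projection onto $\Theta$.*

*Proof.* We establish (2) and then take $\eta$ to be a small constant multiple of $\epsilon$.

*A selection rule for (a) and (b).* Take $f\in\{f_0,f_\sigma\}$ and $h\in(0,1/4]$, and define

$$S(u):=\frac{f(hu)-f(0)}h .$$

Suppose that we have estimates $\hat S(u)$ with $\max_{u\in\mathcal U}|\hat S(u)-S(u)|=O(\eta)$ on an event of probability at least $1-\eta$. Select

$$g\in\arg\min_{g'\in\mathcal G}\ \max_{u\in\mathcal U}\{\langle g',u\rangle-\hat S(u)\}. \tag{6}$$

Let $g^*=A^\top w$ be the subgradient of Proposition 2(a). Convexity gives $\langle g^*,u\rangle\le S(u)\le f(u)-f(0)$. Compare $g$ in (6) with the point of $\mathcal G$ nearest to $g^*$. On the event above, every $u\in\mathcal U$ then satisfies

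$$\langle g,u\rangle\le f(u)-f(0)+2\,\mathrm{dist}(g^*,\mathcal G)+O(\eta).$$

Apply this to the vector $u$ of Proposition 3(b). Replacing $u$ by $u^*$ on both sides costs at most $4\eta$ in expectation. Off the event, $\langle g,u^*\rangle-f(u^*)+f(0)\le2$. Together with Proposition 3(a), this gives

$$\mathbb E\langle g,u^*\rangle\le f(u^*)-f(0)+O(\eta),$$

and (2) follows from (4). It remains to construct $\hat S$.

*Part (a).* Use $f=f_0$ and $h=1/4$. Draw $O(\log(|\mathcal U|/\eta))$ independent seeds and query the $M$ indices of each. Because the estimator is oblivious, these answers determine $Y(hu)$, for each seed, for *every* $u\in\mathcal U$.

By Proposition 2(b), each value is within $18\delta$ of $f_0(hu)$ with probability at least $3/4$. With probability at least $1-\eta$, the medians over the seeds are therefore within $18\delta$ for all $u\in\mathcal U$ at once. Their difference quotients give $\hat S$. An iteration uses $O(M\Lambda/\eta^2)$ queries, and all its indices depend only on random seeds.

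*Part (b).* Use $f=f_\sigma$ and $h=\max\{\sigma,\delta/\eta\}\le1/4$. An adaptive estimator may read different indices at different points, so we reuse probes by Gaussian reweighting, as in [3, 5]. One probe at $\sigma\zeta$ gives, for every $u\in\mathcal U$, the variable

$$Z_u:=Y(\sigma\zeta)\exp\Big(\frac{h\langle\zeta,u\rangle}{\sigma}-\frac{h^2\|u\|^2}{2\sigma^2}\Big).$$

A change of measure shows that $\mathbb EZ_u=\mathbb EY(hu+\sigma\zeta)$. Proposition 2(b), together with $|Y|\le2$ and $\|u\|\le2$, gives

$$|\mathbb EZ_u-f_\sigma(hu)|\le9\delta+2\sigma\eta\le11h\eta,\qquad \mathbb EZ_u^2\le4e^{4h^2/\sigma^2}.$$

Form $O(\log(|\mathcal U|/\eta))$ groups of $O(e^{4h^2/\sigma^2}(h\eta)^{-2})$ independent probes, and take the median of the group means of $Z_u$. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-\eta$ this median is within $12h\eta$ of $f_\sigma(hu)$ for all $u\in\mathcal U$. This supplies $\hat S$.

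Since $(h\eta)^{-2}\le\Lambda/\eta^4$ and $h^2/\sigma^2\le1+\Lambda\delta^2/\eta^4$, an iteration uses $O(M\Lambda^2\eta^{-6}e^{4\Lambda\delta^2/\eta^4})$ queries.

*Part (c).* Here $\delta\le\sigma\eta$. We replace (6) by a projected linear estimator, as in [15]. From two independent probes with independent Gaussians $\zeta,\zeta'$, form

$$X:=\frac{Y(\sigma\zeta)-Y(\sigma\zeta')}{\sigma}\,\zeta .$$

Let $\bar X$ be the mean of $m=\lceil\Lambda^2/\eta^4\rceil$ independent copies, and set $g=\Pi_{\mathcal G}(\bar X)$.

Gaussian integration by parts gives $g^*:=\nabla f_\sigma(0)=\sigma^{-1}\mathbb E[f_0(\sigma\zeta)\zeta]$. Testing against unit vectors and using Cauchy–Schwarz and Proposition 2(b), we obtain

$$\|\mathbb EX-g^*\|\le(9\delta+2\sigma\eta)/\sigma\le11\eta .$$

Put $\nu=\bar X-\mathbb EX$, $g^\circ=\Pi_{\mathcal G}(g^*)$ and $g'=\Pi_{\mathcal G}(g^\circ+\nu)$. Nonexpansiveness and the optimality condition of the projection give

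$$\|g-g'\|\le11\eta+\|g^\circ-g^*\|,\qquad \|g'-g^\circ\|^2\le\langle\nu,g'-g^\circ\rangle\le2\max_j|\langle\nu,a_{n_j}\rangle|. \tag{7}$$

Condition on the indices $n_j$. Given $\zeta$ and $\zeta'$, the root mean square of $Y(\sigma\zeta)-Y(\sigma\zeta')$ is at most

$$18\delta+e(\sigma\zeta)+e(\sigma\zeta')+|f_0(\sigma\zeta)-f_0(\sigma\zeta')| .$$

This quantity has $L^4$ norm $O(\sigma)$, by Proposition 2 and Gaussian concentration for Lipschitz functions. The $L^4$ norm of $\max_j|\langle\zeta,a_{n_j}\rangle|$ is $O(\sqrt\Lambda)$. Hence $\mathbb E\max_j\langle X,a_{n_j}\rangle^2=O(\Lambda)$. Symmetrization and the maximal inequality for Rademacher sums now give

$$\mathbb E\max_j|\langle\nu,a_{n_j}\rangle|\le2\sqrt{\frac{2\log(2k)}m}\,\Big(\mathbb E\max_j\langle X,a_{n_j}\rangle^2\Big)^{1/2}=O(\eta^2).$$

By (7) and Proposition 3(a), $\mathbb E\|g-g^*\|=O(\eta)$. Since $\langle g^*,u^*\rangle\le f_\sigma(u^*)-f_\sigma(0)$, inequality (4) yields (2). An iteration uses $2k+2mM=O(M\Lambda^2/\eta^4)$ queries.

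Multiplying each count by the $\lceil\eta^{-2}\rceil$ iterations proves the theorem. ∎

**REMARK 1.** *Parts (a) and (b) bound queries only, since (6) involves an exponentially large test set. We do not claim that the exponents $4$, $6$ and $8$ are optimal. A factor $\epsilon^{-2}$ is needed already for $N=1$.*

The converse reduction needs only one-dimensional affine losses.

**PROPOSITION 5.** *For $0<\epsilon\le1/2$, we have $\mathrm{Est}(14\epsilon)\le C\log^2(1/\epsilon)\,\mathrm{Opt}(\epsilon)$. The same holds for $\mathrm{Est}^\circ$ and $\mathrm{Opt}^\circ$.*

*Proof.* For $z\in[0,1]^N$ and $s\in[0,1]$, take $\Theta=[0,1]$ and $l_n(\theta)=\frac12(1+\theta(z_n-s))$. Then $R(\theta)=\frac12(1+\theta(F(z)-s))$.

If $F(z)\ge s+12\epsilon$, then $\mathbb E\hat\theta\le1/6$, so $\hat\theta<1/2$ with probability at least $2/3$. The symmetric statement holds if $F(z)\le s-12\epsilon$. Bisect on $s$ for $\lceil\log_2(1/\epsilon)\rceil$ rounds, taking the majority of $O(\log(1/\epsilon))$ runs in each. The result is within $13\epsilon$ of $F(z)$ with probability at least $1-\epsilon^2$, so its mean square error is at most $170\epsilon^2$. This procedure preserves obliviousness. ∎

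**COROLLARY 6.** *Let $(\mathcal P_N)$ be any sequence of ambiguity sets, and let $\alpha\in[0,1]$. Each of the following properties holds for $\mathrm{Opt}$ if and only if it holds for $\mathrm{Est}$:*

*(a) At every fixed accuracy, the complexity is bounded in $N$.*

*(b) The complexity is bounded by one polynomial in the inverse accuracy, for all $N$.*

*(c) At every fixed accuracy, the complexity is at most $N^{\alpha+o(1)}$.*

*The same equivalences hold between $\mathrm{Opt}^\circ$ and $\mathrm{Est}^\circ$.*

*Proof.* Proposition 5 gives one direction. For the other, Theorem 4(b) with $\delta=c\epsilon^2$ proves (a) and (b). In case (c) it gives $\mathrm{Opt}(\epsilon)\le N^{\alpha(1+C\delta^2/\epsilon^4)+o(1)}$ for every fixed $\delta\le c\epsilon$, and we let $\delta\downarrow0$. For oblivious algorithms use Theorem 4(a). ∎

## 3. LOWER BOUND AND EXAMPLES

The last factor in Theorem 4(b) grows rapidly once $\delta$ exceeds $\epsilon^2$. We now show that no algorithm avoids such growth, even with full knowledge of $\mathcal P$.

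**THEOREM 7.** *For all sufficiently small $\epsilon$ and all $\delta$ with $C\epsilon^2\sqrt{\log(1/\epsilon)}\le\delta\le\epsilon$, there is an ambiguity set on $N\ge\exp(c\delta^2/\epsilon^4)$ points such that*

$$\mathrm{Est}(\delta)\le C\epsilon^{-6}\qquad\text{and}\qquad\mathrm{Opt}(\epsilon)\ge\sqrt N/3 .$$

*The lower bound holds even for affine losses.*

As in [16, 17], we hide a descent direction beneath the evaluation error. The additional difficulty is that the estimator must be correct on *every* loss vector. We therefore encode the direction by a label that is cheap to check but expensive to find, and we arrange that only a few labels matter at any one input.

*Proof.* Set

$$d=\lfloor(101\epsilon)^{-2}\rfloor,\qquad r=d^{-1/2},\qquad\tau=\frac{\delta}{4r},\qquad L=\lceil4/\tau^2\rceil .$$

Let $K$ be the largest power of two not exceeding $\exp(\tau^2d/20)$, and let $V$ be the vector space over $\mathbb F_2$ with $K$ elements. The hypotheses give $r\ge101\epsilon$, $\tau\le1/400$, $L\le\epsilon^{-2}$, $K\ge\epsilon^{-3}$ and $\log K\ge c\delta^2/\epsilon^4$. Elements of $V$ serve both as vertices and as labels.

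*Step 1: directions.* There are vectors $s_m\in\{\pm1\}^d$, $m\in V\setminus\{0\}$, such that for every $v\in\mathbb R^d$,

$$\#\{m\ne0\mid|\langle s_m,v\rangle|>\tau\sqrt d\,\|v\|\}<L. \tag{8}$$

To see this, choose them independently and uniformly. Each coordinate $Z$ of a signed sum of $L$ distinct vectors satisfies $\mathbb Ee^{Z^2/(4L)}\le\sqrt2$. The sum therefore has norm at least $2\sqrt{Ld}$ with probability at most $e^{-d/2}$. There are at most $(2K)^L<e^{d/2}$ such sums, so for some choice all have smaller norm. A violation of (8) would produce a signed sum of norm greater than $L\tau\sqrt d\ge2\sqrt{Ld}$.

Put $s_0=0$. For $m\in V$, define the pmf $\pi_m(j,\pm)=(1\pm s_{mj}/2)/(2d)$ on $\{1,\ldots,d\}\times\{+,-\}$.

*Step 2: exclusive labels.* For $m\ne0$, call the pairs $\{i,i+m\}$ the $m$-*edges*. They form a perfect matching of $V$, and every pair of vertices is an $m$-edge for exactly one $m$.

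Give every pair an independent random sign $\omega$. Two distinct matchings form $K/4$ disjoint 4-cycles. By Hoeffding's inequality, fewer than a third of these cycles have sign product $-1$ with probability at most $e^{-K/72}$. We fix signs for which this happens for no two matchings.

A vector $w\in\{\pm1\}^V$ *satisfies* an edge $\{i,i'\}$ if $w_i=\omega_{ii'}w_{i'}$. Let $\alpha_m(w)$ be the fraction of $m$-edges that it satisfies. A cycle with product $-1$ contains an unsatisfied edge, so $\alpha_m+\alpha_{m'}\le2-1/6$ for $m\ne m'$. Consequently,

$$\alpha_m(w)\ge15/16\ \text{ holds for at most one } m\neq0. \tag{9}$$

Let $W_m=\{w\mid\alpha_m(w)\ge15/16\}$ for $m\ne0$, and let $W_0=\{w\mid\alpha_m(w)\le15/16\text{ for all }m\ne0\}$.

*Step 3: the ambiguity set.* The data set has three blocks: the $2d$ points $(j,\pm)$, two points $\circ$ and $\bullet$, and the $2K$ points $(i,\pm)$ with $i\in V$. Thus $K\le N\le3K$. Let $\mathcal P$ be the convex hull of the pmfs

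$$\frac13\Big(\pi;\ \ 1-\beta,\ \beta;\ \ \Big(\frac{1\pm w_i}{2K}\Big)_{(i,\pm)}\Big),$$

where the pmf $\pi$, the number $\beta\in[0,1]$ and the vector $w\in\{\pm1\}^V$ satisfy at least one of the following:

- $w\in W_m$ and $\beta\ge r\,\mathrm{KL}(\pi\|\pi_m)$ for some $m\in V$;
- $\beta\ge r\,(1+\frac12\mathrm{KL}(\pi\|\pi_0))$.

For small $\epsilon$, these lower bounds on $\beta$ never exceed 1.

Given $z\in[0,1]^N$, let $x$ be its first block, let $t=z_\circ-z_\bullet$, and let $\bar z$ be the mean of its third block. Put $y_i=(z_{i,+}-z_{i,-})/2$ and $U(w)=K^{-1}\sum_iw_iy_i$. Let $U_m=\max_{w\in W_m}U(w)$, and let $U_*=K^{-1}\sum_i|y_i|$ be the unconstrained maximum. Then

$$3F(z)=z_\circ+\bar z+\max\Big\{X_*+U_*,\ \max_{m\in V}(X_m+U_m)\Big\}. \tag{10}$$

If $t\le0$, then $X_*$ and all the $X_m$ equal $\max x-t$. If $t>0$, the Gibbs variational formula gives

$$X_m=rt\log\big(\pi_m\cdot e^{x/(rt)}\big),\qquad X_*=\frac{rt}2\log\big(\pi_0\cdot e^{2x/(rt)}\big)-rt .$$

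*Step 4: the estimator.* It reads the first two blocks and computes $X_*$ and all the $X_m$. If $X_*\ge X_m$ for all $m$, the maximum in (10) is $X_*+U_*$, and only the averages $\bar z$ and $U_*$ remain to be estimated.

Otherwise $t>0$. Let $q$ be proportional to $e^{x/(rt)}$ with $\pi_0\cdot q=1$, and put $v_j=(q_{j,+}-q_{j,-})/2$. Then

$$X_m-X_0=rt\log\Big(1+\frac{\langle s_m,v\rangle}{2d}\Big),\qquad X_*-X_0=rt\Big(\tfrac12\log(\pi_0\cdot q^2)-1\Big).$$

The argument of the first logarithm lies in $[1/2,3/2]$. Since $X_*<X_m$ for some $m$, it follows that $\pi_0\cdot q^2\le25$, and hence $\|v\|\le5\sqrt d$. By (8), the set

$$J=\{m\ne0\mid|\langle s_m,v\rangle|>5\tau d\}$$

has fewer than $L$ elements. For $m\notin J$ we have $|X_m-X_0|\le5r\tau=5\delta/4$. We replace these $X_m$ by $X_0$ in (10).

The labels outside $J$ can now be handled together. Let $U_m'=\max\{U(w)\mid\alpha_m(w)\le15/16\}$. We claim that

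$$\max_{m\notin J}U_m=\min\Big\{U_*,\ \min_{m\in J}U_m'\Big\}. \tag{11}$$

By (9), the left side is the maximum of $U(w)$ subject to $\alpha_m(w)\le15/16$ for all $m\in J$. It is thus at most the right side.

For the reverse inequality, let $w^\circ$ attain $U_*$. If $w^\circ$ meets these constraints, we are done. Otherwise $\alpha_m(w^\circ)>15/16$ for some $m\in J$. Start from a vector attaining $U_m'$ and replace its entries by those of $w^\circ$, one $m$-edge at a time. The value of $U$ never decreases, and at some stage $\alpha_m$ equals $15/16$ exactly. By (9), the vector at that stage meets all the constraints. This proves (11).

It remains to estimate $\bar z$, $U_*$, and $U_m,U_m'$ for $m\in J$. Each of $U_m,U_m'$ chooses which $m$-edges to satisfy, under one integer cardinality constraint. Linear programming duality gives

$$U_m=\min_{\lambda\in[0,1]}\Big\{\mathbb E\max\Big(\frac{|y_i+\omega_{ii'}y_{i'}|}2+\lambda,\ \frac{|y_i-\omega_{ii'}y_{i'}|}2\Big)-\frac{15\lambda}{16}\Big\},$$

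where $\{i,i'\}$ is a uniform $m$-edge. The same formula with $\lambda\in[-1,0]$ gives $U_m'$.

Apply Hoeffding's inequality on a grid of $O(1/\delta)$ values of $\lambda$. With $O(L\delta^{-2}\log(L/\delta))$ reads, all the required quantities are estimated within $\delta/2$, with probability at least $1-\delta^2/4$. The resulting error in $F(z)$ is at most $\frac13(5\delta/4+\delta)=3\delta/4$. After clipping to $[0,1]$, the mean square error is at most $\delta^2$. The total number of reads is $O(\epsilon^{-6})$.

*Step 5: the hard instances.* Let $\Theta=[-r/2,r/2]^d$, which has diameter 1. Choose $m\ne0$ uniformly. Then choose $y\in\{\pm1/2\}^V$ uniformly, subject to $2y$ satisfying every $m$-edge. Define

$$l_{j,\pm}(\theta)=\tfrac12\pm\theta_j,\qquad l_\circ=\tfrac12,\qquad l_\bullet=0,\qquad l_{i,\pm}=\tfrac12\pm y_i .$$

Here $t=1/2$ and $U_m=U_*=1/2$. For $m'\ne m$, (9) gives $U_{m'}\le1/2-1/32$, while $X_{m'}\le1/2+r/2$. With $u=2\theta/r\in[-1,1]^d$,

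$$X_m=\frac12+\frac r2\log\Big(\frac1d\sum_j\big[\cosh u_j+\tfrac12s_{mj}\sinh u_j\big]\Big).$$

At the point where $\tanh u_j=-s_{mj}/2$, the logarithm equals $\log(\sqrt3/2)<-0.14$, and $X_*=\frac12+\frac r2(\frac12\log\frac53-1)<X_m$. For $r\le1/32$, (10) therefore gives $3R(\theta^*)\le2-0.07r$.

On the other hand, suppose that

$$|\langle s_m,\sinh u\rangle|\le\tau\sqrt d\,\|\sinh u\|. \tag{12}$$

Then the logarithm is at least $\log(1-\tau)\ge-0.02$, so $3R(\theta)\ge2-0.01r$ and $R(\theta)-R(\theta^*)\ge r/50$. By (8), any fixed $\theta$ violates (12) for fewer than $L$ labels.

Consider an algorithm with $T\le\sqrt{K/2}$ queries, and a reference run in which $y$ is uniform and independent of $m$. Until both endpoints of some $m$-edge have been queried, each new vertex carries an independent uniform sign in both runs. The runs can therefore be coupled to agree until then.

The reference run queries both endpoints of an $m$-edge for at most $T^2/2$ labels $m$. Hence the output of the actual run satisfies (12) with probability at least

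$$1-\frac{T^2/2+L}{K-1}\ge\frac12 .$$

Its expected optimality gap is at least $r/100>\epsilon$. Thus $\mathrm{Opt}(\epsilon)>\sqrt{K/2}\ge\sqrt N/3$. ∎

Theorems 4 and 7 locate the threshold for adaptive estimators. An estimator with $\mathrm{poly}(1/\epsilon)$ reads and error $\epsilon^2$ always yields an optimizer with $\mathrm{poly}(1/\epsilon)$ queries. With error $\epsilon^{2-\gamma}$, for any fixed $\gamma\in(0,1]$, estimation can cost $\mathrm{polylog}(N)$ while optimization costs $\Omega(\sqrt N)$. The remaining gap in the exponent $\delta^2/\epsilon^4$ is a factor $O(\log(2M/\epsilon))$.

We close with two applications to sets that are not divergence balls.

*Spanning trees.* Let the data points be the edges of a connected graph of maximum degree $\Delta$, and let $\mathcal P$ be the convex hull of the uniform distributions on its spanning trees. Chazelle, Rubinfeld and Trevisan [7] estimate the minimum spanning tree weight, for weights in $\{1,\ldots,W\}$, to relative error $\delta$ with $O(\Delta W\delta^{-2}\log(\Delta W/\delta))$ reads. Their estimator counts connected components and never constructs a tree.

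Rounding $1-z$ to multiples of $\delta$ and taking medians gives $\mathrm{Est}(\delta)=\tilde O(\Delta\delta^{-3})$. Theorem 4(c) then solves (1) with $\Delta\cdot\mathrm{poly}(1/\epsilon,\log\Delta)$ queries, for every $N$ and $d$.

*Moment and kernel constraints.* Let $P_b\in\mathcal P$, let the features $\Phi_n$ lie in the unit ball of a Hilbert space, and put $\Psi_n=\Phi_n-\mathbb E_{P_b}\Phi$. For fixed $\rho\in(0,1]$, let

$$\mathcal P'=\Big\{P\in\mathcal P\ \Big|\ \big\|\textstyle\sum_np_n\Psi_n\big\|\le\rho\Big\}.$$

By the minimax theorem, the worst-case expectation of $z\in[0,1]^N$ over $\mathcal P'$ equals

$$\min_{\|v\|\le1/\rho}F\big((z_n-\langle\Psi_n,v\rangle+\rho\|v\|)_n\big).$$

Larger $v$ can be excluded because $P_b$ then gives a value above 1, and $v$ can be taken in the span of the $\Psi_n$. The problem over $\mathcal P'$ is thus a rescaled problem over $\mathcal P$ in the variables $(\theta,v)$, so $\mathrm{Opt}_{\mathcal P'}(\epsilon)\le\mathrm{Opt}_{\mathcal P}(c\rho\epsilon)$. All three properties in Corollary 6, for estimation as well as optimization, are therefore preserved by intersection with such a ball, whatever the dimension of the features.
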